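# Statistical Inference for Emphatic Temporal-Difference Learning: Arbitrary Policy Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic temporal-difference learning (ETD) is a standard convergent method for off-policy evaluation with linear function approximation. Its traces can have infinite variance even when rewards, features and importance ratios are bounded, so existing inference methods for temporal-difference learning do not apply. We determine the asymptotic distribution of the averaged iterate of unmodified ETD(λ) in every finite Markov decision process with an ergodic behavior policy that covers the target. The distribution can be Gaussian or stable, or it can oscillate almost periodically in the logarithm of the sample size. Normalizing by the squared traces removes the unknown convergence rate, but the oscillation can persist. We therefore introduce a subsampling procedure that selects a block length in phase with the full sample. Under a nondegeneracy condition, the resulting confidence regions have asymptotically exact coverage along the whole sequence of sample sizes. Neither the procedure nor its step sizes require knowledge of the transition kernel, the tail index or the period.

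**Keywords:** emphatic temporal-difference learning; infinite variance; off-policy evaluation; subsampling

## 1 Introduction

A basic task in reinforcement learning is to evaluate a target policy $\pi$ from a trajectory generated by a behavior policy $\mu$. With function approximation, ordinary temporal-difference (TD) learning can diverge in this setting. Sutton, Mahmood and White (2016) restored stability by introducing ETD(λ). Given features $\phi_t$, rewards $R_t$, importance ratios $\rho_t$, a discount $\gamma\in(0,1)$ and $\lambda\in[0,1]$, it starts from $F_0=1$ and $e_0=\phi_0$ and computes

$$F_{t+1}=1+\gamma\rho_tF_t,\qquad e_{t+1}=\lambda\gamma\rho_te_t+\big(\lambda+(1-\lambda)F_{t+1}\big)\phi_{t+1},\tag{1}$$

$$\theta_{t+1}=\theta_t+\eta_t\rho_te_t\big(R_t+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t\big).\tag{2}$$

Yu (2015) proved that the iterates converge almost surely to a point $\theta^*$ for step sizes of order $1/t$. This does not tell a user how accurate a given run is. We want a region $\widehat{\mathcal R}_n$, computed from $n$ transitions, such that

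$$\lim_{n\to\infty}\mathbb P\big(\theta^*\in\widehat{\mathcal R}_n\big)=1-\delta .$$

For other TD methods, such regions rest on Gaussian limit theorems (Ramprasad et al., 2023; Wu et al., 2024; Zeng, Zhang and Shao, 2026). The follow-on trace $F_t$ often falls outside their scope. For example, if $\pi$ is deterministic and $\mu$ is uniform on two actions, its stationary variance is infinite whenever $\gamma\ge2^{-1/2}$. To our knowledge, both the asymptotic distribution of ETD and the construction of valid confidence regions have remained open in this regime. There are two difficulties.

(a) The noise is dependent, multiplies the iterate, and has tails created by the algorithm itself. These tails need not be regularly varying.

(b) Even after studentization, the error need not converge in distribution. A short run may then be a poor model for a long one.

Our contributions address these difficulties in turn.

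(a) We obtain the joint asymptotic law of the averaged iterate and the sum of squared traces (Theorem 1). We impose no restriction on the size of the policy mismatch, no irreducibility condition on the target chain, and no nonlattice condition. The boundary between finite and infinite variance is included.

(b) We show that a self-normalized statistic follows an almost periodic family of continuous laws (Theorem 2), and that this family can be nonconstant (Proposition 3). We then give a subsampling rule that finds the right member of the family from the data and attains exact asymptotic coverage (Theorem 3).

### 1.1 Related literature

Further convergence results for ETD are given by Yu (2016) and by Liu, Chen and Zhang (2025). Hallak et al. (2016), Guan, Xu and Liang (2022), and Zhang and Whiteson (2022) control the variance by damping, restarting or truncating the trace. These works concern convergence and error bounds, and do not give limit distributions.

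Self-normalization and subsampling for heavy-tailed means go back to Logan et al. (1973) and Romano and Wolf (1999). Ma, Wang and Narayanaswamy (2019) apply subsampling to importance weights in contextual bandits. The closest inference result is that of Blanchet, Glynn and Yang (2026), for stochastic gradient descent with i.i.d., regularly varying, uniformly Lipschitz gradients. We use their second-moment normalization of the averaged iterate, their restarted auxiliary runs, and their recentering argument. Their limit theorems do not cover (1)–(2).

For St. Petersburg sums, del Barrio, Janssen and Pauly (2013) study resampling when the oscillation has a known period. Bickel and Sakov (2008) select a resample size by comparing distributions on a geometric grid, in problems where a limit exists. Our rule compares shifted windows of such a grid, which handles unknown periods.

Tails of affine recursions were studied by Kesten (1973) and Goldie (1991), by Grincevičius (1975) and Kevei (2017) in the arithmetic case, and by Roitershtein (2007) for Markov coefficients. Buraczewski, Damek and Guivarc'h (2010) obtain stable and semistable limits for their partial sums when the coefficients are i.i.d. Our tail analysis combines Mellin continuation, as in de Calan et al. (1985), with a Tauberian argument in the style of Delange (1954). For partial sums we adapt the telescoping method of Bartkiewicz et al. (2011), applied to the Fourier–Laplace transform used by Matsui, Mikosch and Wintenberger (2025).

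### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\operatorname{spr}$ for the spectral radius. Constants implicit in $\lesssim$ may depend on the problem, but not on time indices. Probability laws carry the Prokhorov metric $d_P$.

For a map $f$ from $\mathbb R$ to a metric space, $\tau$ is an *$\varepsilon$-period* if $\sup_u\operatorname{dist}(f(u+\tau),f(u))\le\varepsilon$. A continuous $f$ is *almost periodic* if, for each $\varepsilon>0$, every sufficiently long interval contains an $\varepsilon$-period. Constant maps and continuous periodic maps are examples.

## 2 Problem setup

This section specifies the model, states the limit theorem, and explains what remains to be done for inference. All proofs are in the Supplementary Material.

### 2.1 Background and assumptions

The state and action spaces are finite. In state $S_t$, an action $U_t\sim\mu(\cdot\mid S_t)$ is taken. The pair $(R_t,S_{t+1})$ is then drawn from a fixed law depending on $(S_t,U_t)$, with state marginal $P(\cdot\mid S_t,U_t)$. Put $\rho(s,a)=\pi(a\mid s)/\mu(a\mid s)$, $\rho_t=\rho(S_t,U_t)$ and $\phi_t=\phi(S_t)\in\mathbb R^d$. The initial values $S_0$ and $\theta_0$ are fixed and arbitrary.

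**Assumption 1.** The state chain under $\mu$ is irreducible and aperiodic, and $\mu(a\mid s)>0$ whenever $\pi(a\mid s)>0$. The rewards are bounded. The features span $\mathbb R^d$ and are scaled so that $\|\phi(s)\|\le1$.

Write (2) as $\theta_{t+1}=\theta_t+\eta_t(b_t-A_t\theta_t)$, where

$$A_t=\rho_te_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad b_t=\rho_tR_te_t .$$

Let $A$ and $b$ be the stationary means. Under Assumption 1, there is $\sigma>0$ with $x^\top Ax\ge\sigma\|x\|^2$ for all $x$ (Yu, 2015, Proposition C.2). The target of inference is the ETD solution $\theta^*=A^{-1}b$.

The mismatch between the policies is described by the matrices

$$K_z(s,s')=\sum_{a:\,\pi(a\mid s)>0}\mu(a\mid s)P(s'\mid s,a)\big(\gamma\rho(s,a)\big)^z,\qquad z\in\mathbb C .$$

Set $\kappa=\sup\{p\ge1:\operatorname{spr}(K_p)<1\}$ and $\alpha=\min(\kappa,2)$. If $\pi$ is deterministic and $\mu$ is uniform on $N>1/\gamma$ actions, then $\kappa=\log N/\log(\gamma N)$.

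**Proposition 1.** *Under Assumption 1, $\kappa>1$, and the stationary trace $F$ satisfies $\mathbb EF^p<\infty$ for $p<\kappa$. If $\kappa<\infty$, there is an integer $k\ge0$ such that $(\kappa-p)^{k+1}\mathbb EF^p$ has a finite positive limit as $p\uparrow\kappa$.*

**Assumption 2.** The step sizes are deterministic, positive and nonincreasing. They satisfy $\eta_{t+1}^{-1}-\eta_t^{-1}\to0$, and $\sum_t\eta_t^p<\infty$ for some $p\in(1,\alpha)$.

This allows $\eta_t=c(t+1)^{-r}$ with $1/\alpha<r<1$. It also allows

$$\eta_t=c\,\frac{\log(t+3)}{t+3}\tag{3}$$

for every $c>0$ in every problem. Thus Assumption 2 can be met without knowing $\kappa$ or $\sigma$.

### 2.2 Limit theory for ETD iterates

Define $\bar\theta_n=n^{-1}\sum_{t=1}^n\theta_t$ and $V_n=\sum_{t=0}^{n-1}F_t^2$. Let

$$a_n=\begin{cases}\big(n(\kappa^{-1}\log n)^k\big)^{1/\kappa},&\kappa<2,\\ \big(n(\log n)^{k+1}\big)^{1/2},&\kappa=2,\\ n^{1/2},&\kappa>2,\end{cases}\qquad u_n=\log a_n .$$

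**Theorem 1.** *Under Assumptions 1 and 2, there is an almost periodic family $(\Lambda_u)_{u\in\mathbb R}$ of laws of a pair $(Z,W)\in\mathbb R^d\times(0,\infty)$ such that*

$$d_P\left(\operatorname{Law}\Big(\frac{n(\bar\theta_n-\theta^*)}{a_n},\frac{V_n}{a_n^2}\Big),\ \Lambda_{u_n}\right)\to0 .$$

*The family does not depend on $S_0$, $\theta_0$ or the step sizes, and $a_n^2/V_n=O_p(1)$. Moreover:*

*(a) If $\kappa\ge2$, the family is constant, $Z$ is centered Gaussian, and $W$ is deterministic.*

*(b) If $\kappa<2$, each $\Lambda_u$ is infinitely divisible. Its transform is $\mathbb Ee^{i\omega^\top Z-vW}=e^{\psi_u(\omega,v)}$, where*

$$\psi_u(r\omega,r^2v)=r^\kappa\psi_{u-\log r}(\omega,v),\qquad r>0,\ \omega\in\mathbb R^d,\ v\ge0.\tag{4}$$

*(c) If $\kappa<2$ and $\det(I-K_{\kappa+i\tau})\ne0$ for every real $\tau\ne0$, the family is constant and $Z$ is strictly $\kappa$-stable.*

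The condition in (c) is a nonlattice condition. It fails in the common case of a deterministic target and a uniform behavior policy.

### 2.3 The inference challenge

Theorem 1 does not yet give a confidence region. The scale $a_n$ depends on $\kappa$ and $k$, and hence on the transition kernel. The family $(\Lambda_u)$ is also unknown. Finally, a run of length $t\ll n$ reveals $\Lambda_{u_t}$, whereas the critical value must come from $\Lambda_{u_n}$. Section 3 removes the scale by self-normalization, estimates the family by subsampling, and chooses $t$ so that the two phases agree.

## 3 Phase-matched subsampling inference

Fix vectors $c_1,\dots,c_J\in\mathbb R^d$, and let $\|x\|_*=\max_j|c_j^\top x|$. The choice $J=1$, $c_1=\phi(s)$ gives an interval for the fitted value of state $s$. Using all feature vectors gives a simultaneous band for the fitted value function.

### 3.1 Self-normalized statistic

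We use

$$T_n=\frac{n\|\bar\theta_n-\theta^*\|_*}{\sqrt{V_n}},$$

in which $a_n$ cancels. Exact calibration requires that the limit not vanish in all the directions of interest.

**Assumption 3.** The sequence $n\|\bar\theta_n-\theta^*\|_*/a_n$ does not converge to zero in probability.

By Theorem 1, this condition does not depend on the initial values. The next result gives a simple sufficient condition.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $\lambda<1$. Suppose that $\operatorname{Var}(R_t\mid S_t,U_t,S_{t+1})>0$ for every possible transition. Suppose also that, for some $j$, $c_j^\top A^{-1}\phi(s)\ne0$ for all $s$. Then Assumption 3 holds.*

If no feature vector is zero, the condition on $c_j$ excludes only finitely many hyperplanes.

**Theorem 2.** *Under Assumptions 1–3, there are continuous distribution functions $(G_u)_{u\in\mathbb R}$, almost periodic in $u$ for the supremum norm, such that, for every initial state,*

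$$\sup_x\big|\mathbb P(T_n\le x)-G_{u_n}(x)\big|\to0 .$$

Standard subsampling theory assumes that the statistic has a limit law. That assumption fails in a very small example.

**Proposition 3.** *Consider one state with $\phi=c_1=1$ and $J=1$, two actions, uniform $\mu$ and deterministic $\pi$. Let the rewards be independent fair signs, and let $2^{-1/2}<\gamma<1$. Under Assumption 2, $T_n$ does not converge in distribution.*

### 3.2 Subsampling calibration

We estimate the law of the statistic on a geometric grid of block lengths. We then look for a shift of the grid under which the estimates repeat. Applying that shift to $n$ itself gives a block length whose law matches that of the full run.

**Algorithm 1 (Phase-matched confidence region).**

*Input:* $n$ transitions, a level $\delta\in(0,1)$, and an integer $L$.

1. Run (1)–(2) on the full trajectory to obtain $\bar\theta_n$ and $V_n$.
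2. For $j=L^2,\dots,4L^2$, set $t_j=\lfloor ne^{-j/L}\rfloor$ and $B_j=\lfloor n/t_j\rfloor$. Split the first $B_jt_j$ transitions into consecutive blocks of length $t_j$.
3. On each block $b$, run (1)–(2) again from $\theta_0$, resetting the traces and the step-size counter. Record the average $\bar\theta^{(j,b)}$ and the sum of squared traces $V^{(j,b)}$.
4. Form the empirical distribution functions
$$\widehat G_j(x)=\frac1{B_j}\sum_{b=1}^{B_j}\mathbf 1\left\{\frac{t_j\|\bar\theta^{(j,b)}-\bar\theta_n\|_*}{\sqrt{V^{(j,b)}}}\le x\right\}.$$
5. Select
$$\hat\jmath\in\operatorname*{argmin}_{L^2\le j\le2L^2}\ \max_{L^2\le i\le2L^2}\|\widehat G_{i+j}-\widehat G_i\|_\infty,$$
and put $\hat q=\inf\{x:\widehat G_{\hat\jmath}(x)\ge1-\delta\}$.

*Output:* $\widehat{\mathcal R}_n=\{\theta:\|\bar\theta_n-\theta\|_*\le\hat q\sqrt{V_n}/n\}$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $L\to\infty$ with $L=o(\log n)$. Then*

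$$\mathbb P\big(\theta^*\in\widehat{\mathcal R}_n\big)\to1-\delta .$$

*The radius of $\widehat{\mathcal R}_n$ and the error $\|\bar\theta_n-\theta^*\|_*$ are both of exact order $a_n/n$. That is, their ratios to $a_n/n$ and the reciprocal ratios are $O_p(1)$.*

**Remark 1.** With step sizes (3) and $L=\lceil\sqrt{\log n}\rceil$, one procedure covers every value of $\kappa$. It needs one pass through the data and $O(\log n)$ simultaneous copies of ETD. It uses only features, rewards and importance ratios.

**Remark 2.** If Assumption 3 fails, then $T_n\to0$ in probability. Replacing $\hat q$ by $\max(\hat q,\varepsilon)$, for any fixed $\varepsilon>0$, therefore gives asymptotic coverage at least $1-\delta$ under Assumptions 1 and 2 alone.

## 4 Conclusion

We have described the asymptotic distribution of averaged ETD(λ) under arbitrary policy mismatch and constructed asymptotically exact confidence regions for its solution. Subsampling does not need a single limit law here, because an almost periodic family can be extrapolated from shorter runs. Two questions remain.

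**Finite-sample accuracy.** Our guarantees are asymptotic for each fixed problem. We give no rate for the coverage error, and we expect convergence to be slow when $\kappa$ is near one. Such a rate would guide the choice of $L$.

**Extensions to other models.** The tail analysis uses finite-dimensional transfer operators. General state spaces would require a substitute, as would behavior policies that change during learning.

## References

- Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011). Stable limits for sums of dependent infinite variance random variables. *Probab. Theory Related Fields* 150.
- Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Bickel, P. J. and Sakov, A. (2008). On the choice of m in the m out of n bootstrap and confidence bounds for extrema. *Statist. Sinica* 18.
- Blanchet, J., Glynn, P. and Yang, W. (2026). Statistical inference for stochastic gradient descent: beyond finite variance. arXiv:2605.26000.
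- Buraczewski, D., Damek, E. and Guivarc'h, Y. (2010). Convergence to stable laws for a class of multidimensional stochastic recursions. *Probab. Theory Related Fields* 148.
- Corduneanu, C. (1989). *Almost Periodic Functions*. Chelsea.
- de Calan, C., Luck, J.-M., Nieuwenhuizen, T. M. and Petritis, D. (1985). On the distribution of a random variable occurring in 1D disordered systems. *J. Phys. A* 18.
- del Barrio, E., Janssen, A. and Pauly, M. (2013). The m(n) out of k(n) bootstrap for partial sums of St. Petersburg type games. *Electron. Commun. Probab.* 18.
- Delange, H. (1954). Généralisation du théorème de Ikehara. *Ann. Sci. École Norm. Sup.* 71.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.
- Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.
- Grincevičius, A. K. (1975). One limit distribution for a random walk on the line. *Lithuanian Math. J.* 15.
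- Guan, Z., Xu, T. and Liang, Y. (2022). PER-ETD: a polynomially efficient emphatic temporal difference learning method. *ICLR*.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Hallak, A., Tamar, A., Munos, R. and Mannor, S. (2016). Generalized emphatic temporal difference learning: bias-variance analysis. *AAAI*.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
- Kevei, P. (2017). Implicit renewal theory in the arithmetic case. *J. Appl. Probab.* 54.
- Liu, S., Chen, S. and Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR* 26.
- Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* 1.
- Ma, Y., Wang, Y.-X. and Narayanaswamy, B. (2019). Imitation-regularized offline learning. arXiv:1901.04723.
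- Matsui, M., Mikosch, T. and Wintenberger, O. (2025). Self-normalized partial sums of heavy-tailed time series. *Stochastic Process. Appl.*
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Ramprasad, P., Li, Y., Yang, Z., Wang, Z., Sun, W. W. and Cheng, G. (2023). Online bootstrap inference for policy evaluation in reinforcement learning. *JASA* 118.
- Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- Roitershtein, A. (2007). One-dimensional linear recursions with Markov-dependent coefficients. *Ann. Appl. Probab.* 17.
- Romano, J. P. and Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika* 50.
- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
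- Sutton, R. S., Mahmood, A. R. and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17.
- Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.
- Wu, W., Li, G., Wei, Y. and Rinaldo, A. (2024). Statistical inference for policy evaluation with temporal difference learning. arXiv:2410.16106.
- Yu, H. (2015). On convergence of emphatic temporal-difference learning. *COLT*; full version arXiv:1506.02582.
- Yu, H. (2016). Weak convergence properties of constrained emphatic temporal-difference learning with constant and slowly diminishing stepsize. *JMLR* 17.
- Zeng, M., Zhang, Y. and Shao, X. (2026). Self-normalized inference for constant-stepsize temporal-difference learning under Markovian sampling. arXiv:2608.10896.
- Zhang, S. and Whiteson, S. (2022). Truncated emphatic temporal difference methods for prediction and control. *JMLR* 23.

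# Supplementary Material

The classical results used below are stated in Section C.

## A Limit theory for the traces

### A.1 Representation and dependence

Let $O_t=(S_t,U_t,R_t,S_{t+1})$, and let $\mathcal G_t$ be generated by $S_t$ and all earlier transitions. Put $\beta_t=\gamma\rho_t$ and $\beta_{s:t}=\prod_{j=s}^{t-1}\beta_j$. Then $\mathbb E[\beta_{s:t}\mid\mathcal G_s]=\gamma^{t-s}$.

Define $\chi_{s,s}=\phi_s$ and $\chi_{s,t+1}=\lambda\chi_{s,t}+(1-\lambda)\phi_{t+1}$. Induction in (1) gives

$$F_t=\sum_{s\le t}\beta_{s:t},\qquad e_t=\sum_{s\le t}\beta_{s:t}\chi_{s,t}.\tag{5}$$

For the algorithm, these sums start at $s=0$. The *stationary version* uses a two-sided stationary chain and all integers $s\le t$. In both versions $F_t\ge1$, $\|e_t\|\le F_t$ and $F_{t+1}\lesssim F_t$.

Write $w_t=e_t/F_t$ and $Y_t=(w_t,S_t)$, and let $(F,Y)$ have the stationary law. The noise at the solution is

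$$\xi_t=b_t-A_t\theta^*=D_te_t,$$

where $D_t$ is a bounded scalar function of $O_t$. Its stationary mean is zero. Fix $\gamma_0\in[\gamma,1)$ such that the state chain mixes in total variation at rate $O(\gamma_0^t)$.

**Lemma S1.** *Consider the stationary version, and let $\ell=\lceil\log^2n\rceil$. Let $\zeta$ be a function of $(F_t,e_t,O_t)_{\ell\le t\le n}$. Suppose that its absolute value, and its Lipschitz constant in each pair $(F_t,e_t)$, are bounded by a fixed polynomial in $n$. Then $\mathbb E|\mathbb E[\zeta\mid\mathcal G_0]-\mathbb E\zeta|$ decays faster than every power of $n$.*

*Proof.* Delete the terms with $s<\ell/2$ from (5). This changes $\zeta$ by at most $n^{O(1)}\gamma^{\ell/2}$ in $L^1$. The modified variable depends only on transitions from time $\ell/2$ onward. Its conditional and unconditional means therefore differ by at most $n^{O(1)}\gamma_0^{\ell/2}$. ∎

The next lemma is a Poisson-equation decomposition (Benveniste, Métivier and Priouret, 1990). Its useful feature is that the bound on $m_t$ is known at time $t$.

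**Lemma S2.** *Let $N_t=[\,b_t-b,\ A-A_t\,]\in\mathbb R^{d\times(d+1)}$. In both versions,*

$$N_t=m_t+h_t-h_{t+1},\qquad\mathbb E[m_t\mid\mathcal G_t]=0,\qquad\|h_t\|+\|m_t\|\lesssim F_t .$$

*Both $h_t$ and $m_t$ are affine in $(F_t,e_t)$. Their coefficients are bounded functions of $S_t$ and of $O_t$, respectively.*

*Proof.* Expand $\mathbb E[N_{t+j}\mid\mathcal G_t]$ using (5). There are three kinds of terms.

- The terms with $s\le t$ form a linear function of $(F_t,e_t)$. Its coefficients depend on $S_t$ and are $O(\gamma^j)$.
- Each term with $t<s\le t+j$ gives a function of $S_t$ that is within $O(\gamma^{t+j-s}\gamma_0^{s-t})$ of its stationary mean.
- The remaining stationary means, with lags at least $j$, sum to $O(\gamma^j)$.

Hence $h_t=\sum_{j\ge0}\mathbb E[N_{t+j}\mid\mathcal G_t]$ converges and has the stated form. Set $m_t=N_t+h_{t+1}-h_t$ and use (1). ∎

### A.2 Proof of Proposition 1

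Let $d_\mu$ be the stationary state distribution, whose entries are positive. We have $\mathbb E\beta_{-j:0}^p=d_\mu^\top K_p^j\mathbf 1$. For $p\ge1$,

$$\sum_j\mathbb E\beta_{-j:0}^p\le\mathbb EF^p\le\Big(\sum_j(\mathbb E\beta_{-j:0}^p)^{1/p}\Big)^p .$$

Thus $\mathbb EF^p<\infty$ exactly when $\operatorname{spr}(K_p)<1$. Since $\operatorname{spr}(K_1)=\gamma$, continuity gives $\kappa>1$.

Now suppose $\kappa<\infty$. Call $f(w,s)$ a *polynomial* if it is a polynomial in $w$ for each $s$, with $w$ ranging over the unit ball. Define

$$M_z(f)=\mathbb E[F^zf(Y)],\qquad(\mathcal L_zf)(w,s)=\mathbb E_s\big[\beta_0^zf(\lambda w+(1-\lambda)\phi_1,S_1)\big].$$

Here $0^z=0$, and $\mathbb E_s$ conditions on $S_0=s$. The function $M_z(f)$ is analytic for $\Re z<\kappa$. The operator $\mathcal L_z$ preserves the finite-dimensional space of polynomials of at most a given degree, and it is entire in $z$ on that space.

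Let $w'=\lambda w_0+(1-\lambda)\phi_1$. By (1), $w_1-w'=(\phi_1-w')/F_1$. Consequently

$$\big|F_1^zf(Y_1)-(F_1-1)^zf(w',S_1)\big|\lesssim F_1^{\Re z-1},$$

locally uniformly for $\Re z>1$. The expectation $\mathcal E_z(f)$ of the difference on the left is therefore analytic on $1<\Re z<\kappa+1$. Since $F_1-1=\beta_0F_0$, stationarity yields

$$M_z\big((I-\mathcal L_z)f\big)=\mathcal E_z(f),\qquad1<\Re z<\kappa.\tag{6}$$

In the supremum norm, $\|\mathcal L_1\|\le\gamma$, so $\det(I-\mathcal L_z)$ is not identically zero. Thus $M_z(f)=\mathcal E_z((I-\mathcal L_z)^{-1}f)$ extends meromorphically to $1<\Re z<\kappa+1$.

By Landau's theorem, $\kappa$ is a singularity of $M_z(1)$. It is therefore a pole, and we call its order $k+1$. ∎

We record two consequences. First, $|M_z(f)|\le\|f\|_\infty M_{\Re z}(1)$ for $\Re z<\kappa$. Hence every pole of $M_z(f)$ on the line $\Re z=\kappa$ has order at most $k+1$. Second,

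$$\Gamma(f)=\lim_{p\uparrow\kappa}(\kappa-p)^{k+1}M_p(f)$$

is a positive linear functional on polynomials. By Proposition 1 and (6),

$$\Gamma(1)>0,\qquad\Gamma(\mathcal L_\kappa f)=\Gamma(f).\tag{7}$$

### A.3 Almost periodic tails

**Lemma S3.** *Suppose $\kappa<\infty$. Let $H(y,Y)$ be continuous for $y>0$, with $|H(y,Y)|\lesssim\min(y^{\kappa+\varepsilon},y^{\kappa-\varepsilon})$ for some $\varepsilon>0$.*

*(a) There is a unique almost periodic function $Q_H$ such that*

$$e^{\kappa u}u^{-k}\,\mathbb EH(Fe^{-u},Y)=Q_H(u)+o(1),\qquad u\to\infty .$$

*It is constant if $\det(I-K_{\kappa+i\tau})\neq0$ for all real $\tau\ne0$.*

*(b) For $x\ge1$, $\mathbb P(F>x)\lesssim x^{-\kappa}(1+\log x)^k$.*

*(c) Suppose that $H\ge0$, and that $H(y,Y)\ge f(Y)$ for all $y$ in an open interval, where $f\ge0$ is a polynomial with $\Gamma(f)>0$. Then $Q_H\not\equiv0$.*

*Proof. Step 1: special test functions.* Let $\mathfrak m(dx)=\mathbb E[F^\kappa;\log F\in dx]$. For large $x$,

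$$\mathfrak m([0,x])\le e\,M_{\kappa-1/x}(1)\lesssim x^{k+1},$$

so Schwartz functions are $\mathfrak m$-integrable.

Take a polynomial $f$ and $\varphi(x)=\int e^{i\tau x}\hat\varphi(\tau)\,d\tau$, with $\hat\varphi\in C_c^\infty(\mathbb R)$. For small $\epsilon>0$, Fubini's theorem gives

$$\mathbb E\big[F^{\kappa-\epsilon}\varphi(\log F-u)f(Y)\big]=\int\hat\varphi(\tau)e^{-i\tau u}M_{\kappa-\epsilon+i\tau}(f)\,d\tau .$$

There are finitely many poles $\kappa+i\tau_l$ with $\tau_l\in\operatorname{supp}\hat\varphi$. Subtracting their principal parts gives

$$M_z(f)=\sum_l\sum_{j=0}^k\frac{c_{lj}\,j!}{(\kappa+i\tau_l-z)^{j+1}}+M^\circ(z),$$

where $M^\circ$ is analytic near $\kappa+i\operatorname{supp}\hat\varphi$. Use the identity $j!\,\zeta^{-j-1}=\int_0^\infty x^je^{-\zeta x}dx$ for $\Re\zeta>0$, and let $\epsilon\downarrow0$. We obtain

$$\mathbb E\big[F^\kappa\varphi(\log F-u)f(Y)\big]=\sum_{l,j}c_{lj}\int_0^\infty x^je^{-i\tau_lx}\varphi(x-u)\,dx+\int\hat\varphi(\tau)e^{-i\tau u}M^\circ(\kappa+i\tau)\,d\tau .$$

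The last integral tends to zero by the Riemann–Lebesgue lemma. After division by $u^k$, the right side is

$$\sum_lc_{lk}e^{-i\tau_lu}\int e^{-i\tau_lx}\varphi(x)\,dx+o(1).\tag{8}$$

*Step 2: the tail bound.* Take $f=1$, and choose $\varphi\ge0$ with $\varphi\ge1$ on $[0,1]$. A multiple of the squared modulus of a function with sufficiently narrow Fourier support will do. Then (8) gives

$$\mathfrak m([u,u+1])\lesssim(1+u)^k,\qquad u\ge0.\tag{9}$$

Summing over unit intervals proves (b).

*Step 3: general test functions.* Put $\Phi(x,Y)=e^{-\kappa x}H(e^x,Y)$, which decays exponentially in $|x|$. Define $\|\Phi\|_\circ=\sup(1+|x|)^{k+2}|\Phi(x,Y)|$. By (9),

$$\sup_{u\ge1}u^{-k}\big|\mathbb E[F^\kappa\Phi(\log F-u,Y)]\big|\lesssim\|\Phi\|_\circ.\tag{10}$$

We can approximate $\Phi$ in this norm by finite sums of products $\varphi f$ of the kind in Step 1. First cut off in $x$. Next use Stone–Weierstrass to approximate by sums of products of $C_c^\infty$ functions and polynomials. Finally truncate the Fourier transforms smoothly, which converges in the Schwartz topology.

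An almost periodic function satisfies $\sup|Q|=\limsup_{u\to\infty}|Q(u)|$. By (10), the trigonometric polynomials (8) of the approximants are therefore uniformly Cauchy. Their limit is the required $Q_H$. The same identity gives uniqueness.

When polynomials are ordered by degree, $\mathcal L_z$ is block triangular with diagonal blocks $\lambda^jK_z$, $j\geq0$. Also $\operatorname{spr}(K_{\kappa+i\tau})\le\operatorname{spr}(K_\kappa)\le1$. Under the determinant condition, only $\tau_l=0$ can thus occur in (8). This completes (a).

*Step 4: nonvanishing.* Under the hypotheses of (c), as $p\uparrow\kappa$,

$$\int_{\mathbb R}e^{pu}\mathbb EH(Fe^{-u},Y)\,du=\mathbb E\Big[F^p\int_0^\infty H(y,Y)y^{-p-1}dy\Big]\gtrsim M_p(f)\gtrsim(\kappa-p)^{-k-1}.$$

The integral over $u\le1$ stays bounded because $H\lesssim y^{\kappa-\varepsilon}$. If $Q_H\equiv0$, the integral over $u>1$ is $o((\kappa-p)^{-k-1})$ by (a). This is a contradiction. ∎

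Part (b), or the finiteness of $\mathbb EF^2$ when $\kappa>2$, gives

$$n\,\mathbb E\min(F^2/a_n^2,1)=O(1),\qquad\lim_{r\to\infty}\limsup_{n\to\infty}n\,\mathbb P(F>ra_n)=0.\tag{11}$$

By (5), the algorithm's trace is dominated by the stationary trace conditioned on $S_0$. Hence (11) and the moment bounds also hold for the algorithm's traces, uniformly in $t$.

On the event $\max_{t<n}F_t\le ra_n$, with $r\ge1$, we have $V_n/a_n^2\le r^2\sum_{t<n}\min(F_t^2/a_n^2,1)$. Using this and the subadditivity of $\min(\cdot,1)$, we obtain in both versions

$$V_n=O_p(a_n^2),\qquad\sum_{t\in I_n}F_t^2=o_p(a_n^2)\quad\text{for deterministic sets with }|I_n|=o(n).\tag{12}$$

### A.4 Partial sums when $\kappa<2$

Work with the stationary version, and put $X_t=(F_t,\rho_te_t,\xi_t)$. Call a complex function $g(x)=g(x_1,x_2,x_3)$ *admissible* if it is Lipschitz, $|g|\le1$, and

$$|g(x)-1-g'(x)|\lesssim\|x\|^2$$

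for a linear function $g'$ of $x_3$ alone. In particular, $\mathbb Eg'(X_0)=0$.

Let $\chi_0(w)=w$ and $\chi_{t+1}(w)=\lambda\chi_t(w)+(1-\lambda)\phi_{t+1}$. Define

$$\Theta_t(w)=\beta_{0:t}\big(1,\ \rho_t\chi_t(w),\ D_t\chi_t(w)\big),$$

$$H_g(y,w,s)=\mathbb E_s\Big[\big(g(y\Theta_0(w))-1\big)\prod_{t\ge1}g(y\Theta_t(w))-g'(y\Theta_0(w))\Big].$$

The vector $\Theta_0$ is bounded, and so is $\mathbb E[\sum_t\sup_w\|\Theta_t(w)\|\mid\mathcal G_1]$. It follows that the product converges, that $H_g$ is continuous, and that $|H_g|\lesssim\min(y^2,y)$. Since $1<\kappa<2$, Lemma S3 applies. Write $Q^g=Q_{H_g}$.

**Lemma S4.** *Let $\kappa<2$ and let $g$ be admissible.*

*(a) Uniformly in $j\le n$,*

$$\mathbb E\prod_{t=0}^{j-1}g(X_t/a_n)=\exp\big(\tfrac jnQ^g(u_n)\big)+o(1).$$

*(b) Suppose that $0\le g\le1$ and $g'=0$. Suppose also that $\mathbb E_s[1-g(y\Theta_0(w))]\ge y^2f(w,s)$ for all small $y$, where $f\ge0$ is a polynomial with $\Gamma(f)>0$. Then $Q^g\le0$ and $Q^g\not\equiv0$.*

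*Proof.* We repeatedly use $|\prod z_t-\prod z_t'|\le\sum|z_t-z_t'|$ for numbers of modulus at most one. Put $\zeta_t=g(X_t/a_n)$ and $\ell=\lceil\log^2n\rceil$. Then $\mathbb E|\zeta_t-1|\lesssim1/a_n$. Because $\kappa<2$, we also have $\ell/a_n^2=o(1/n)$. Let

$$\nu_n=\mathbb E\Big[(\zeta_0-1)\prod_{t=1}^\ell\zeta_t\Big].$$

By (5), $X_t=F_0\Theta_t(w_0)+X_t'$, where $X_t'$ collects the terms with $1\le s\le t$. Here $X_0'=0$ and $\mathbb E[\|X_t'\|\mid\mathcal G_1]\lesssim1$. Since $\zeta_0$ is $\mathcal G_1$-measurable, deleting the $X_t'$ changes $\nu_n$ by $O(\ell/a_n^2)$. Extending the resulting product to all $t\ge1$ costs $O(\gamma^\ell)$. Subtract $\mathbb Eg'(X_0/a_n)=0$ and condition on $\mathcal G_0$ to get

$$n\nu_n=n\,\mathbb EH_g(F/a_n,Y)+o(1)=Q^g(u_n)+o(1).$$

The last step uses Lemma S3(a) and $na_n^{-\kappa}u_n^k\to1$.

Now let $p_j=\mathbb E\prod_{t=1}^j\zeta_t$. By stationarity,

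$$p_{j+1}-p_j=\mathbb E\Big[(\zeta_0-1)\prod_{t=1}^j\zeta_t\Big].$$

Take $2\ell\le j\le n$. By Lemma S1, $\mathbb E[|\zeta_0-1||\zeta_t-1|]\lesssim a_n^{-2}$ for $\ell<t\le2\ell$. Removing these $\ell$ factors therefore costs $O(\ell/a_n^2)$.

By Lemma S1 again, the remaining expectation is $\nu_n\mathbb E\prod_{t=2\ell+1}^j\zeta_t$, up to an error smaller than any power of $n$. This last expectation is $p_j+O(\ell/a_n)$, and $|\nu_n|\lesssim1/a_n$. Therefore

$$p_{j+1}=(1+\nu_n)p_j+o(1/n),$$

uniformly in $j$. For $j\le2\ell$, we have $p_j=1+o(1)$. Since $n\nu_n$ is bounded, iteration proves (a).

For (b), note that $H_g\le0$. For small $y$,

$$\mathbb E\Big[\prod_{t\ge1}g(y\Theta_t(w))\,\Big|\,\mathcal G_1\Big]\ge1-O(y)\ge\tfrac12 .$$

Thus $-H_g\ge y^2f/2$ for these $y$, and Lemma S3(c) applies. ∎

## B Proofs for Sections 2 and 3

### B.1 Linearization of the averaged iterate

**Lemma S5.** *Under Assumptions 1 and 2,*

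$$n(\bar\theta_n-\theta^*)=A^{-1}\sum_{t<n}\xi_t+o_p(a_n).$$

*Proof.* Put $x_t=\theta_t-\theta^*$, $\vartheta_t=(1,\theta_t^\top)^\top$ and $\vartheta^*=(1,\theta^{*\top})^\top$. Then

$$x_{t+1}=(I-\eta_tA)x_t+\eta_tN_t\vartheta_t .$$

Let $\Delta_t=\eta_{t+1}^{-1}-\eta_t^{-1}$. Assumption 2 implies $t\eta_t\to\infty$, $\eta_t-\eta_{t+1}\lesssim\eta_t^2$ and $\eta_t\lesssim(t+1)^{-1/p}$.

Set $\tilde x_t=x_t+\eta_th_t\vartheta_t$. Lemma S2 gives

$$\tilde x_{t+1}=(I-\eta_tA)\tilde x_t+\eta_tm_t\vartheta_t+E_t,\tag{13}$$

$$E_t=\eta_t^2Ah_t\vartheta_t+(\eta_{t+1}-\eta_t)h_{t+1}\vartheta_t+\eta_{t+1}h_{t+1}(\vartheta_{t+1}-\vartheta_t).$$

Since $\|\vartheta_{t+1}-\vartheta_t\|\lesssim\eta_tF_t\|\vartheta_t\|$, we have $\|E_t\|\lesssim\eta_t^2F_t^2\|\vartheta_t\|$.

*Step 1: consistency.* We have $\sum_t\mathbb E(\eta_tF_t)^p<\infty$ with $p<2$. Hence $\sum_t\eta_t^2F_t^2<\infty$ almost surely.

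For a small constant $c>0$, the $\mathcal G_t$-measurable event $\{\eta_tF_t\le c\}$ implies $\|\vartheta_t\|\lesssim1+\|\tilde x_t\|$. On that event, (13) gives

$$\mathbb E[\|\tilde x_{t+1}\|^2\mid\mathcal G_t]\le\|\tilde x_t\|^2-2\sigma\eta_t\|\tilde x_t\|^2+C\eta_t^2F_t^2(1+\|\tilde x_t\|^2).$$

On its complement, the inequality holds after adding a finite, nonnegative, $\mathcal G_t$-measurable term. The complement occurs only finitely often, so these added terms are almost surely summable.

The Robbins–Siegmund theorem and $\sum\eta_t=\infty$ now give $\tilde x_t\to0$. Consequently $x_t\to0$ almost surely.

*Step 2: quadratic remainders.* For $r\in(p,\alpha)$,

$$\mathbb E\Big(\sum_{t\le n}\eta_tF_t^2\Big)^{r/2}\lesssim\sum_{t\le n}\eta_t^{r/2}\lesssim n^{1-r/(2p)}.$$

Choose $r$ so close to $\alpha$ that $2/r-1/p<1/\alpha$. Then $\sum_{t\le n}\eta_tF_t^2=o_p(a_n)$. By Step 1,

$$\sum_{t\le n}\big(\|\tilde x_t-x_t\|+\|E_t\|/\eta_t\big)=o_p(a_n).\tag{14}$$

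*Step 3: averaging.* As in Polyak and Juditsky (1992), define

$$C_{j,n}=\eta_j\sum_{t=j+1}^n\prod_{i=j+1}^{t-1}(I-\eta_iA),\qquad C'_{j,n}=C_{j,n}-A^{-1}.$$

Then $C'_{n,n}=-A^{-1}$, and direct substitution gives

$$C'_{j,n}=(I-\eta_jA+\eta_j\Delta_jI)C'_{j+1,n}+\eta_j\Delta_jA^{-1}.$$

For large $j$, the first factor has norm at most $1-\sigma\eta_j/2$. For these $j$,

$$\|C'_{j,n}\|\lesssim e^{-\sigma(n-j)\eta_n/2}+\sup_{i\ge j}\Delta_i .$$

The matrices $C'_{j,n}$ are therefore uniformly bounded. They tend to zero uniformly outside a set of $o(n)$ indices.

Summing the solution of (13) and using (14) gives

$$n(\bar\theta_n-\theta^*)=\sum_{j<n}C_{j,n}m_j\vartheta_j+o_p(a_n).$$

The difference between this sum and $A^{-1}\sum_{j<n}m_j\vartheta^*$ is a sum of martingale differences. Their conditional second moments add up to at most a constant times

$$\sum_{j<n}\big(\|C'_{j,n}\|^2+\|x_j\|^2\big)F_j^2 .$$

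This is $o_p(a_n^2)$ by (12) and Step 1. By Lemma S7(a), the difference is $o_p(a_n)$. Finally,

$$\sum_{j<n}m_j\vartheta^*=\sum_{j<n}\xi_j+(h_n-h_0)\vartheta^*,$$

and the last term is $O_p(1)$. ∎

### B.2 Proof of Theorem 1

Couple the trajectory with a stationary one so that their transitions agree from a finite stopping time $\tau$ onward. By (5), the traces then differ by at most a finite random multiple of $\beta_{\tau:t}$. This sequence is almost surely summable. Hence the two versions of $\sum_{t<n}\xi_t$, and the two versions of $\sqrt{V_n}$, differ by $O_p(1)$.

By Lemma S5, it suffices to study the stationary laws

$$P_n=\operatorname{Law}\Big(a_n^{-1}A^{-1}\sum_{t<n}\xi_t,\ a_n^{-2}V_n\Big).$$

They are tight by Lemma S2, (12) and Lemma S7(a).

*Case $\kappa>2$.* Since $\mathbb EF^2<\infty$, we have $\max_{t<n}F_t=o_p(\sqrt n)$. The ergodic theorem applies to $F_t^2$ and to the conditional covariances of $m_t\vartheta^*$. Lemma S7(b) gives the result.

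*Case $\kappa=2$.* Lemma S3(b) gives $\max_{t<n}F_t=o_p(a_n)$. We claim that, for every real polynomial $f$,

$$a_n^{-2}\sum_{t<n}F_t^2f(Y_t)\ \overset p\to\ \frac{\Gamma(f)}{2^{k+1}(k+1)!}.\tag{15}$$

By linearity, we may assume $f>0$. Karamata's theorem gives

$$\mathbb E[F^2f(Y);F\le x]\sim\frac{\Gamma(f)(\log x)^{k+1}}{(k+1)!}.$$

Set $r_n=\sqrt n/\log n$ and $\zeta_t=\min(F_t,r_n)^2f(Y_t)$. Since $\log r_n\sim\log a_n\sim\frac12\log n$, we have $n\,\mathbb E[F^2;r_n<F\le a_n]=o(a_n^2)$. We may therefore replace the summands in (15) by $\zeta_t$.

The displayed asymptotics and Lemma S3(b) show that $n\mathbb E\zeta_0/a_n^2$ has the limit in (15). By Lemma S1,

$$\operatorname{Var}\Big(\sum_{t<n}\zeta_t\Big)\lesssim n\ell\,\mathbb E\zeta_0^2+1\lesssim n\ell r_n^2(\log n)^{k+1}=o(a_n^4).$$

This proves (15).

By Lemma S2, the conditional covariance of $m_t\vartheta^*$ is $F_t^2\Sigma(Y_t)+O(F_t)$, where $\Sigma$ has polynomial entries. Also $\sum_{t<n}F_t=O_p(n)=o_p(a_n^2)$. Lemma S7(b) and (15) complete the proof of (a).

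*Case $\kappa<2$.* Define $\psi_u(\omega,v)=Q^g(u)$ for the admissible function

$$g(x)=\exp\big(i\omega^\top A^{-1}x_3-vx_1^2\big).$$

Replacing $g(x)$ by $g(rx)$ replaces $H_g(y,\cdot)$ by $H_g(ry,\cdot)$. The uniqueness in Lemma S3(a) then gives (4). Writing $\widehat P$ for the Fourier–Laplace transform of $P$, Lemma S4 gives

$$\widehat P_n(\omega,v)=e^{\psi_{u_n}(\omega,v)}+o(1).\tag{16}$$

Let $\mathcal K$ be the compact set of limit points of $(P_n)$. Fix a countable dense set $\mathcal D$ of arguments $(\omega,v)$. On the compact closure of $\{P_n\}$, the map $P\mapsto\widehat P|_{\mathcal D}\in\mathbb C^{\mathcal D}$ is continuous and injective. Its inverse is thus uniformly continuous for the product metric.

The map $u\mapsto e^{\psi_u}|_{\mathcal D}$ is almost periodic in that metric. Since $u_n\to\infty$ and $u_{n+1}-u_n\to0$, each of its values is a limit point of its values at the $u_n$. By (16), $e^{\psi_u}|_{\mathcal D}$ therefore corresponds to a unique $\Lambda_u\in\mathcal K$. Any further argument can be added to $\mathcal D$, so $\widehat\Lambda_u=e^{\psi_u}$ everywhere. Uniform continuity of the inverse shows that $u\mapsto\Lambda_u$ is almost periodic and that $d_P(P_n,\Lambda_{u_n})\to0$.

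Now take any $\Lambda=\lim_iP_{n_i}\in\mathcal K$. For an integer $N$, apply Lemma S4 with $j=\lfloor n_i/N\rfloor$. By tightness, a subsequence converges to an $N$th convolution root of $\Lambda$. Thus $\Lambda$ is infinitely divisible.

Fix $(\omega,v)$. Along a further subsequence, the translates $\psi_{u_{n_i}+\,\cdot}(\omega,v)$ converge uniformly to an almost periodic function $\psi^\circ$. By (4) and (16),

$$\widehat\Lambda(r\omega,r^2v)=\exp\big(r^\kappa\psi^\circ(-\log r)\big),\qquad\sup|\Re\psi^\circ|=\sup_u|\Re\psi_u(\omega,v)|.\tag{17}$$

For $(\omega,v)=(0,1)$, Lemma S4(b) with a constant $f$ shows that $\psi^\circ\le0$ and $\psi^\circ\not\equiv0$. Hence $-\log\widehat\Lambda(0,r^2)$ is unbounded and is $O(r^\kappa)$ as $r\to\infty$.

For a shifted compound Poisson law on $[0,\infty)$, this exponent would be $cr^2+O(1)$ for some $c\geq0$. That is impossible because $\kappa<2$. By Lemma S8(c), $W$ has no atoms under any $\Lambda\in\mathcal K$. In particular $W>0$ almost surely, and $a_n^2/V_n=O_p(1)$.

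This proves (b). Part (c) follows from Lemma S3(a) and (4). ∎

### B.3 Proof of Proposition 2

Put $q=A^{-\top}c_j$ and $f(w,s)=(q^\top w)^2$. Suppose first that $\kappa<\infty$. Use $(x+y)^2\ge y^2/2-x^2$, together with $\lambda<1$ and $\min_s|q^\top\phi(s)|>0$. This gives $\mathcal L_\kappa f\ge c-Cf$ for some $c,C>0$. By (7), $\Gamma(f)>0$.

Now let $\kappa\ge2$. The reward $R_t$ enters $m_t\vartheta^*$ only through $\rho_te_tR_t$. Hence

$$\operatorname{Var}(q^\top m_t\vartheta^*\mid\mathcal G_t)\gtrsim(q^\top e_t)^2 .$$

For $\kappa=2$, the limiting variance is positive by (15). For $\kappa>2$, it is at least a constant times $\mathbb E(q^\top e_0)^2$. This is positive, because $q^\top e_0=q^\top e_1=0$ would force $q^\top\phi_1=0$ in (1).

Finally let $\kappa<2$. Define

$$g(x)=\max_{(s,a,s')}\Big|\mathbb E\big[e^{i(q^\top x_2)R_t}\mid S_t=s,U_t=a,S_{t+1}=s'\big]\Big|,$$

where the maximum is over possible transitions. This function is admissible with $g'=0$, and $1-g(x)\gtrsim(q^\top x_2)^2$ near zero. Lemma S4(b) gives $Q^g\le0$ and $Q^g\not\equiv0$.

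The rewards are independent given all states and actions. Therefore

$$\Big|\mathbb E\exp\Big(ia_n^{-1}\sum_{t<n}q^\top\xi_t\Big)\Big|\le\mathbb E\prod_{t<n}g(X_t/a_n)=e^{Q^g(u_n)}+o(1).$$

The right side has limit inferior below one. Thus $a_n^{-1}\sum_{t<n}q^\top\xi_t$ does not tend to zero in probability. Lemma S5 and the coupling in Section B.2 finish the proof. ∎

### B.4 Proof of Theorem 2

For $\kappa\ge2$, Assumption 3 makes some $c_j^\top Z$ a nondegenerate Gaussian. Then $\|Z\|_*/\sqrt W$ has a continuous law, and the result follows from Theorem 1.

Let $\kappa<2$. We show that $\|Z\|_*/\sqrt W$ has no atoms under any $\Lambda\in\mathcal K$.

*No atom at zero.* Suppose $\Re\psi_u(c_j,0)=0$ for all $u$. By (17), $c_j^\top Z$ is then a constant $z_0$ under each $\Lambda\in\mathcal K$. Also $|e^{irz_0}-1|=O(r^\kappa)$ as $r\downarrow0$, so $z_0=0$ because $\kappa>1$.

Assumption 3 excludes this for at least one $j$. For that $j$, (17) shows that $-\log|\widehat\Lambda(rc_j,0)|$ is unbounded in $r$, for every $\Lambda\in\mathcal K$. The law of $c_j^\top Z$ is therefore not shifted compound Poisson. By Lemma S8(c), it has no atoms, so $\Lambda(\|Z\|_*=0)=0$.

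*No atom at $x>0$.* It suffices to show that each pair $(c_j^\top Z,W)$ gives zero mass to the parabola $\mathcal P=\{(z,w):z^2=x^2w\}$. By infinite divisibility, this pair has the law of $\zeta_1+\zeta_2$, with $\zeta_1$ and $\zeta_2$ i.i.d. Their common law has no atoms, since $W$ has none.

Distinct translates of $\mathcal P$ meet in at most one point. Hence $\mathbb P(\zeta_1\in\mathcal P-y)>0$ for only countably many $y$. The variable $\zeta_2$ avoids this countable set almost surely, so $\mathbb P(\zeta_1+\zeta_2\in\mathcal P)=0$.

*Conclusion.* Weak convergence to a continuous distribution function is uniform. The map sending $\Lambda$ to the distribution function of $\|Z\|_*/\sqrt W$ is thus continuous from the compact set $\mathcal K$ to the supremum norm. Let $G_u$ be the image of $\Lambda_u$. Uniform continuity makes $u\mapsto G_u$ almost periodic. The stated convergence follows from Theorem 1 and the continuous mapping theorem along subsequences. ∎

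The family $\{G_u\}$ lies in a compact set of continuous distribution functions. It is therefore tight and uniformly equicontinuous, and $G_u(0)=0$.

### B.5 Proof of Proposition 3

Put $\nu=2\gamma$, so that $\nu^2>2$ and $\kappa<2$. In this example $A=1$, $\theta^*=0$ and $\xi_t=y_tR_t$, where $y_t=\rho_tF_t=(F_{t+1}-1)/\gamma$. Thus $\gamma^2\sum_{t<n}y_t^2=V_n+O_p(n)$. By Lemma S5 and Theorem 1,

$$\gamma T_n-|T_n'|\overset p\to0,\qquad T_n'=\frac{\sum_{t<n}y_tR_t}{(\sum_{t<n}y_t^2)^{1/2}},$$

with $0/0=0$. Conditionally on the actions, $T_n'$ is a normalized sum of fair signs. Its eighth moments are bounded, and

$$\mathbb E(T_n')^4=3-2\,\mathbb E\frac{\sum y_t^4}{(\sum y_t^2)^2}+o(1).$$

If $T_n$ converged in distribution, the expectation on the right would converge.

Fix $z>0$ and take $n=\lfloor z2^{i+2}\rfloor$ with $i\to\infty$. The maximal runs of the target action have i.i.d. geometric lengths. The numbers of runs of length $i+j$ therefore converge to independent Poisson variables $N_j$ with means $z2^{-j}$, $j\in\mathbb Z$.

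For $p=2,4$, a run of length $l$ contributes $(C_p+o(1))\nu^{pl}$ to $\sum y_t^p$, where $C_p>0$. Runs with $j<-r$ contribute $O(\sum_{j<-r}2^{-j}\nu^{pj})$ to the mean of $\nu^{-pi}\sum y_t^p$. Runs with $j>r$ occur with probability $O(2^{-r})$. Both bounds vanish as $r\to\infty$.

Along this sequence, the expectation thus tends to $C_4/C_2^2$ times

$$\mathbb E\frac{\sum_jN_j\nu^{4j}}{(\sum_jN_j\nu^{2j})^2}=-z\int_0^\infty v\Psi''(v)e^{-z\Psi(v)}dv,\qquad\Psi(v)=\sum_{j\in\mathbb Z}2^{-j}\big(1-e^{-v\nu^{2j}}\big).$$

The identity follows from $w^{-2}=\int_0^\infty ve^{-vw}dv$ and the Poisson generating function.

Suppose that this expression does not depend on $z$. Substitute $x=\Psi(v)$. Uniqueness of Laplace transforms shows that $-v\Psi''(v)/\Psi'(v)$ is a positive constant. Then $\Psi'$ is a multiple of a negative power of $v$, and so is the Laplace transform of an absolutely continuous measure. But $\Psi'$ is the Laplace transform of a nonzero discrete measure. This is a contradiction. ∎

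### B.6 Proof of Theorem 3

For integers $j$, put $G_{n,j}=G_{u_n-j/(\alpha L)}$.

*Step 1: estimating the family.* We show that

$$\varepsilon_n:=\max_{L^2\le j\le4L^2}\|\widehat G_j-G_{n,j}\|_\infty\overset p\to0.\tag{18}$$

Since $L=o(\log n)$, we have $t_j\to\infty$ and $u_{t_j}=u_n-j/(\alpha L)+o(1)$, uniformly over these $j$.

Let $\widetilde G_j$ be defined like $\widehat G_j$, with $\theta^*$ in place of $\bar\theta_n$. Given the history at the start of a block, its statistic in $\widetilde G_j$ has the law of $T_{t_j}$ started from the current state. There are finitely many states. By Theorem 2, all these conditional distribution functions are uniformly within $o(1)$ of $G_{n,j}$.

For fixed $x$, subtract the conditional probabilities from the indicators in $\widetilde G_j(x)$. The result is an average of bounded martingale differences, with variance at most $1/B_j\le2e^{-L}$. Chebyshev's inequality and $L^2e^{-L}\to0$ give

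$$\max_j|\widetilde G_j(x)-G_{n,j}(x)|\overset p\to0.$$

Monotonicity, together with tightness and equicontinuity of $\{G_u\}$, extends this to the supremum over $x$.

Changing the center back to $\bar\theta_n$ moves the statistic of block $(j,b)$ by at most

$$\frac{n\|\bar\theta_n-\theta^*\|_*}{a_n}\cdot\frac{t_ja_n}{na_{t_j}}\cdot\frac{a_{t_j}}{\sqrt{V^{(j,b)}}}.$$

The first factor is $O_p(1)$ and is common to all blocks. The second is $O(e^{-(1-1/\alpha)L})$, uniformly in $j$.

By the same martingale bound, the fraction of blocks whose third factor exceeds $r$ is, uniformly in $j$, at most

$$\limsup_{t\to\infty}\max_s\mathbb P_s\big(a_t/\sqrt{V_t}>r\big)+o_p(1).$$

The first term tends to zero as $r\to\infty$, by Theorem 1. Equicontinuity of $\{G_u\}$ now gives (18).

*Step 2: matching the phase.* Fix $\varepsilon>0$. The points $j/(\alpha L)$, for $L^2\le j\le2L^2$, fill an interval of length $L/\alpha\to\infty$ with mesh tending to zero. By almost periodicity and uniform continuity, for large $n$ one of them is an $\varepsilon$-period of $u\mapsto G_u$. Call its index $j_0$. Then

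$$\|G_{n,i+j_0}-G_{n,i}\|_\infty\le\varepsilon\qquad\text{for every integer }i.\tag{19}$$

The selection criterion in Algorithm 1 is at most $\varepsilon+2\varepsilon_n$ at $j_0$, and hence also at $\hat\jmath$. Taking $i=j_0$ in the criterion for $\hat\jmath$ gives

$$\|G_{n,j_0+\hat\jmath}-G_{n,j_0}\|_\infty\le\varepsilon+4\varepsilon_n .$$

Apply (19) with $i=\hat\jmath$ and with $i=0$. Together with (18), this gives

$$\|\widehat G_{\hat\jmath}-G_{u_n}\|_\infty\le3\varepsilon+5\varepsilon_n .$$

Since $\varepsilon$ was arbitrary, the left side tends to zero in probability.

*Step 3: coverage and radius.* By Step 2 and continuity of $G_{u_n}$, we have $G_{u_n}(\hat q)\overset p\to1-\delta$. By Theorem 2, $G_{u_n}(T_n)$ converges in distribution to the uniform law on $[0,1]$. The inclusions

$$\{G_{u_n}(T_n)<G_{u_n}(\hat q)\}\subseteq\{T_n\le\hat q\}\subseteq\{G_{u_n}(T_n)\le G_{u_n}(\hat q)\}$$

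give $\mathbb P(T_n\le\hat q)\to1-\delta$.

Tightness, equicontinuity and $G_u(0)=0$ show that $\hat q$, $T_n$ and their reciprocals are $O_p(1)$. The same holds for $V_n/a_n^2$ by Theorem 1. This proves the claims about the radius and the error. ∎

## C Auxiliary lemmas

**Lemma S6** (Robbins and Siegmund, 1971). *Let $X_t,p_t,q_t,r_t$ be nonnegative and adapted, with*

$$\mathbb E[X_{t+1}\mid\mathcal G_t]\le(1+p_t)X_t+q_t-r_t .$$

*Almost surely on the event $\sum(p_t+q_t)<\infty$, the sequence $X_t$ converges and $\sum r_t<\infty$.*

**Lemma S7.** *Let $(d_{n,t})_{t<n}$ be vector martingale differences with $\|d_{n,t}\|\le r_{n,t}$, where $r_{n,t}$ is finite and $\mathcal G_t$-measurable. Put $\Sigma_n=\sum_t\mathbb E[d_{n,t}d_{n,t}^\top\mid\mathcal G_t]$.*

*(a) For $x,y>0$,*

$$\mathbb P\Big(\Big\|\sum_td_{n,t}\Big\|>x\Big)\le y/x^2+\mathbb P(\operatorname{Tr}\Sigma_n>y).$$

*(b) If $\max_tr_{n,t}\overset p\to0$ and $\Sigma_n\overset p\to\Sigma$ for a deterministic $\Sigma$, then $\sum_td_{n,t}$ converges in distribution to $N(0,\Sigma)$.*

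For (a), stop before the conditional second moments sum to more than $y$, and apply Chebyshev's inequality. Part (b) is Corollary 3.1 of Hall and Heyde (1980), applied to projections of $d_{n,t}\mathbf 1\{r_{n,t}\le1\}$.

**Lemma S8.** *Let $\mathfrak m$ be a positive measure on $[0,\infty)$.*

*(a) (Landau; Widder, 1941, Chapter II, Theorem 5b.) If $\int e^{zx}\mathfrak m(dx)$ has a finite abscissa of convergence, that real point is a singularity of the transform.*

*(b) (Karamata; Feller, 1971, Section XIII.5.) If $\int e^{-\epsilon x}\mathfrak m(dx)\sim c\epsilon^{-r}$ as $\epsilon\downarrow0$, with $c>0$ and $r$ a positive integer, then $\mathfrak m([0,x])\sim cx^r/r!$ as $x\to\infty$.*

*(c) (Döblin; Sato, 1999, Theorem 27.4.) An infinitely divisible law has an atom only if it is a translate of a compound Poisson law, possibly with zero intensity.*

**Lemma S9** (Bohr and Bochner; Corduneanu, 1989, Chapter I). *The complex almost periodic functions are exactly the uniform limits of trigonometric polynomials. They have the following properties.*

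*(a) They are bounded and uniformly continuous, and $\sup|Q|=\limsup_{u\to\pm\infty}|Q(u)|$.*

*(b) Any finite collection of them is jointly almost periodic.*

*(c) Every sequence of translates of such a function has a uniformly convergent subsequence.*
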